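# Fewer shortest paths per scaling phase for convex cost flows in dense networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling method of Edmonds and Karp, extended by Minoux to quadratic and convex costs, spends $O(M)$ shortest path computations on each binary digit of the flow in a network with $N$ nodes and $M$ arcs. We show that the factor $M$ can be reduced by choosing the piecewise linear approximations differently. The grid is laid through the current flow, and the slope of each piece is read at a random point. Then
$$O\big(\min\{M,\ \sqrt{MN\log N},\ N^{4/3}\log^{2/3}N\}\big)$$
shortest path computations and one maximum flow computation suffice for each phase. This holds for graphs without parallel arcs, integer bounds of magnitude at most $c_{\max}$, and arbitrary separable convex costs given by an evaluation oracle. The algorithm returns an exact integer optimum after an expected $O(\log(Nc_{\max}))$ phases, whatever the costs. We also show that Minoux's algorithm needs $\Omega(M)$ augmentations per phase on some quadratic problems, and that our analysis of a single phase is sharp up to logarithmic factors.

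**Keywords:** Network flows, convex costs, quadratic programming, scaling, randomized algorithms, complexity of algorithms

## 1. Introduction

Flow problems with separable convex costs include the linear minimum cost flow problem and the least squares fitting of a matrix to given row and column sums. For a square matrix the graph is dense: the number $M$ of arcs is of the order of the square of the number $N$ of nodes.

Minoux (1984) solved the quadratic case by scaling. His approximation of order $p$, denoted by (PA[$p$]), cuts the flow axis into intervals of length $2^p$. On each interval it replaces the marginal cost by its value at the midpoint. When $p$ is lowered by one, every arc may fall out of kilter, and up to $M$ *labellings* are needed to restore optimality. A labelling amounts to a shortest path computation followed by an augmentation.

This factor $M$ has persisted in the methods whose operation count does not depend on the costs:

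- The algorithm of Edmonds and Karp (1972) for linear costs uses $O(M\log c_{\max})$ labellings. So do its extensions to convex costs (Minoux, 1986; Ahuja, Magnanti and Orlin, 1993, Chapter 14).
- For linear costs, the strongly polynomial algorithms of Galil and Tardos (1988) and Orlin (1993) use $O(N^2\log N)$ and $O(M\log N)$ labellings respectively. The algorithm of Végh (2016) for quadratic costs is built on Minoux's phase.
- Phases with $O(N)$ labellings are known for linear costs without capacities (see Orlin, 1993), and for capacities without costs (Fujishige, 2003).

Thus, for dense capacitated networks, all the published cost-independent bounds known to us are at least of order $N^2$ labellings, or $N^4$ operations. The situation is different if the running time may depend on the size or precision of the costs. Much faster algorithms are then available (Goldberg and Tarjan, 1990; Karzanov and McCormick, 1997; Chen et al., 2022; Haeupler, Jiang and Saranurak, 2026; Wice, 2026), and we do not compete with them.

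We ask whether a scaling phase really needs $M$ labellings, or whether this is an effect of the fixed grid and its midpoints. For graphs without parallel arcs, Theorem 1 shows that about $\min\{\sqrt{MN},N^{4/3}\}$ labellings and one maximum flow are enough. If $c_{\max}$ is polynomial in $N$, the integer problem with arbitrary real convex costs is then solved in $O(N^{10/3}\log^{5/3}N)$ expected arithmetic operations. Theorem 2 shows that no implementation of Minoux's algorithm achieves such a count. Theorem 3 shows that the exponents are the right ones for our phase, and that the phase fails if midpoints are used.

The idea is as follows. Midpoint errors may all have the same sign, in which case they add up. Errors made at random points largely cancel at each node, which gives the bound $\sqrt{MN}$. If, in addition, the grid passes through the current flow, an arc contributes an error only to the extent that its flow moves. A phase with $K$ augmentations needs to move only $O(N\sqrt K)$ arcs, which gives the bound $N^{4/3}$. The main difficulty is that the final potentials depend on the random points.

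Several ingredients are borrowed. Unbiased rounding is classical (Raghavan and Thompson, 1987). Karger (1999) solves a random sample of a network and repairs the result by augmenting paths. His method is for undirected maximum flows and relies on the sample preserving every cut, which fails in directed graphs. The bound on acyclic flows in Lemma 1 is found in Karger and Levine (1998). The union bound over the cells of an arrangement follows Vapnik and Chervonenkis (1971).

## 2. Convex cost flows, kilter diagrams and the defect

Let $G=[X,U]$ be a connected graph with $N\ge2$ nodes and $M$ arcs. We assume that it has no loops and no parallel arcs; two opposite arcs are allowed. Hence $N-1\le M\le N^2-N$. Let $A$ be the incidence matrix, with $-1$ at the initial and $+1$ at the terminal endpoint of each arc.

Each arc $u$ has integer bounds $b_u\le c_u$, of magnitude at most $c_{\max}\ge1$, and a convex cost function $\gamma_u$. We consider
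$$\text{(P)}\qquad \text{minimize }\sum_{u\in U}\gamma_u(\varphi_u)\quad\text{subject to}\quad A\varphi=0,\quad b\le\varphi\le c,\quad \varphi\in\mathbb Z^M.$$
Supplies and demands are represented by arcs with $b_u=c_u$. For $p\le0$, Minoux's problem (PA[$p$]) is solved by an instance of (P) in which the unit of flow is $2^p$.

An evaluation of $\gamma_u$, an arithmetic operation, a comparison and the drawing of a random integer each count as one operation. Cost values will only be added, subtracted and compared.

The *slopes* of arc $u$ are
$$s_u(x)=\gamma_u(x+1)-\gamma_u(x)\qquad(x\text{ integer},\ b_u\le x<c_u).$$
Let $s_{\max}$ be the largest magnitude of a slope, or $0$ if there is none, and let $B=1+Ns_{\max}$. We replace the bounds by penalties, setting $s_u(x)=-B$ for $x<b_u$ and $s_u(x)=B$ for $x\ge c_u$. Then $s_u$ is nondecreasing on $\mathbb Z$.

Potentials $\pi\in\mathbb R^N$ define the *tension* $\theta_u=\pi_j-\pi_i$ of each arc $u=(i,j)$. A *pseudoflow* is any $\varphi\in\mathbb Z^M$. It is *in kilter* with $\pi$ if
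$$s_u(\varphi_u-1)\le\theta_u\le s_u(\varphi_u)\qquad(u\in U).\tag{1}$$

**Property 1.** *Let $\varphi$ be in kilter with $\pi$, and let $A\varphi=0$. If $b\le\varphi\le c$, then $\varphi$ is optimal for* (P). *Otherwise* (P) *is infeasible.*

**Proof.** Extend each $\gamma_u$ to $\mathbb Z$ using the slopes $s_u$. By (1), $\gamma_u(x)-\gamma_u(\varphi_u)\ge\theta_u(x-\varphi_u)$ for all integers $x$. Since $\theta=\pi A$, summation shows that $\varphi$ minimizes the extended cost among the integer solutions of $A\varphi=0$.

Suppose that $\varphi$ violates a bound on arc $v$, and that $\varphi'$ is feasible. Decompose $\varphi'-\varphi$ into elementary cycles that agree with it in sign, and send one unit around a cycle containing $v$. The cost changes by $-B$ on $v$, and by at most $s_{\max}$ on each of the at most $N-1$ other arcs. The total change is negative, a contradiction. □

Call $\pi$ *admissible* if $|\theta_u|\le B$ for all $u$. In that case the integers $\varphi_u$ satisfying (1) form a nonempty interval. Its endpoints, which may be infinite, are
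$$g_u^-(\pi)=\inf\{x:s_u(x)\ge\theta_u\},\qquad g_u^+(\pi)=\sup\{x:s_u(x-1)\le\theta_u\}.$$

The *excess* of $\varphi$ at node $i$ is $(A\varphi)_i$, and its *total excess* is $e(\varphi)=\sum_i\max\{0,(A\varphi)_i\}$. We measure progress by the *defect*
$$D(\pi)=\min\{e(\varphi):\varphi\text{ in kilter with }\pi\}.$$
By Property 1, the problem is solved once $D(\pi)=0$.

For $S\subseteq X$, let $\omega^-(S)$ be the set of arcs entering $S$, let $\omega^+(S)$ be the set of arcs leaving $S$, and let $\omega(S)$ be their union. The next property is a form of the theorem of Hoffman (1960).

**Property 2.** *For admissible $\pi$,*
$$D(\pi)=\max_{S\subseteq X}\Big\{\sum_{u\in\omega^-(S)}g_u^-(\pi)-\sum_{u\in\omega^+(S)}g_u^+(\pi)\Big\}.\tag{2}$$
*A pseudoflow attaining $D(\pi)$ can be found with $O(M\log(2c_{\max}))$ operations and one maximum flow computation.*

**Proof.** If $\varphi$ is in kilter, then $e(\varphi)\ge\sum_{i\in S}(A\varphi)_i$, and this sum is at least the expression in braces.

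Conversely, let $\varphi$ attain $D(\pi)$. Let $S$ be the set of nodes to which a node of positive excess can send one unit while every arc stays in its interval. By minimality, $S$ contains no node of negative excess. The arcs entering $S$ are at $g_u^-$ and those leaving $S$ are at $g_u^+$. Hence equality holds for this $S$.

The intervals are found by binary search in $[b_u,c_u]$. Starting from any pseudoflow in kilter, it remains to send a maximum flow from the positive to the negative excesses within these intervals. □

## 3. Labellings and acyclic flows

Suppose that each arc carries a nondecreasing function $\sigma_u:\mathbb Z\to\mathbb R$. We say that $z\in\mathbb Z^M$ is *$\sigma$-in kilter* with $\pi$ if $\sigma_u(z_u-1)\le\theta_u\le\sigma_u(z_u)$ for all $u$. We recall the standard step, which we call a labelling.

**Property 3.** *Let $z$ be $\sigma$-in kilter with $\pi$, and let $i_0\ne j_0$ be nodes. In $O(M+N\log N)$ operations one can change $\pi$, and add to $z$ one unit of flow along an elementary chain from $i_0$ to $j_0$, so that the new pair is $\sigma$-in kilter.*

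**Proof.** Give arc $u$ the length $\sigma_u(z_u)-\theta_u$ in the forward direction, and $\theta_u-\sigma_u(z_u-1)$ in the backward direction. These lengths are finite and nonnegative. Compute the distances from $i_0$ (Fredman and Tarjan, 1987) and add them to $\pi$. All lengths remain nonnegative, and they vanish along a shortest chain to $j_0$. Since the $\sigma_u$ are nondecreasing, sending one unit along this chain preserves the kilter conditions. □

A pseudoflow $z$ is *acyclic* if the arcs with $z_u\neq0$, each oriented in the direction of its flow, contain no directed cycle.

**Lemma 1.** *If $z$ is acyclic and $e(z)\le K$, where $K\ge1$, then $|z_u|\le K$ for all $u$, and $z$ has at most $3N\sqrt K$ nonzero components.*

**Proof.** Number the nodes so that all flow goes from lower to higher numbers. For each $j$, the flow from the first $j$ nodes to the others equals the net excess of the others, so it is at most $K$. This gives $|z_u|\le K$.

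Call the difference between the numbers of the endpoints of an arc its *span*. Summing over $j$ shows that the spans of the arcs with $z_u\ne0$ add up to at most $NK$. Hence at most $NK/\ell$ of these arcs have span greater than $\ell$. As there are no parallel arcs, at most $2N\ell$ arcs have span at most $\ell$. Take $\ell=\sqrt{K/2}$. □

## 4. Random approximations of the kilter diagrams

Let $\varphi$ be in kilter with $\pi$, and let $h\ge1$ be an integer. Draw $r_u\in\{0,\dots,h-1\}$ uniformly and independently for each arc. The *random approximation of step $h$ at $\varphi$* allows the flows $\varphi_u+hz_u$ with $z_u$ integer, and has the slopes
$$\sigma_u(k)=s_u(\varphi_u+hk+r_u)\qquad(k\in\mathbb Z).\tag{3}$$

For integer $x$, define
$$R_u(x)=\lceil (x-r_u)/h\rceil .$$
The function $R_u$ is nondecreasing. Its value is $\lfloor x/h\rfloor$ or $\lceil x/h\rceil$, and its expectation is $x/h$. We put $R_u(\pm\infty)=\pm\infty$.

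**Property 4.**

(i) *The vector $z=0$ is $\sigma$-in kilter with $\pi$.*

(ii) *If $z$ is $\sigma$-in kilter with $\pi'$, then $\pi'$ is admissible, and the numbers $d_u^\pm=g_u^\pm(\pi')-\varphi_u$ satisfy*
$$R_u(d_u^-)\le z_u\le R_u(d_u^+),\tag{4}$$
$$d_u^-\le hz_u+(h-1),\qquad d_u^+\ge hz_u-(h-1).\tag{5}$$

**Proof.** (i) We have $\sigma_u(-1)\le s_u(\varphi_u-1)\le\theta_u\le s_u(\varphi_u)\le\sigma_u(0)$.

(ii) Let $\theta'$ be the tension of $\pi'$. Admissibility follows from $|\sigma_u|\le B$. The inequality $\theta'_u\le\sigma_u(z_u)$ gives $d_u^-\le hz_u+r_u$. The inequality $\sigma_u(z_u-1)\le\theta'_u$ gives $d_u^+\ge h(z_u-1)+r_u+1$. These two bounds imply (4) and (5). □

Thus (3) rounds the abscissas of the kilter diagram without bias, and it leaves the current point on the diagram.

A *phase with budget $K$*, where $K$ is a positive integer, starts from admissible potentials $\pi$ with $D(\pi)>0$ and a pseudoflow $\varphi$ attaining $D(\pi)$. It proceeds as follows.

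**Phase.**

(a) Set $h=\lceil D(\pi)/K\rceil$ and draw the $r_u$. Set $z=0$ and $\pi'=\pi$.

(b) While $\psi=\varphi+hz$ has a node $i_0$ of excess at least $h$ and a node $j_0$ of excess at most $-h$, apply to $(z,\pi')$ a labelling from $i_0$ to $j_0$, using the slopes (3).

(c) Compute $D(\pi')$ and a pseudoflow $\varphi'$ attaining it.

**Property 5.** *The following hold for every choice of the $r_u$.*

(i) *Step* (b) *performs at most $K$ labellings, and ends with $e(\psi)\le(N-1)(h-1)$.*

(ii) *$D(\pi')\le(M+N)(h-1)$.*

(iii) *There is an acyclic $\tilde z$ that is $\sigma$-in kilter with $\pi'$ and satisfies $A\tilde z=Az$ and $e(\tilde z)\le K$.*

**Proof.** (i) Each labelling lowers $e(\psi)$ by $h$, and initially $e(\psi)=D(\pi)\le Kh$. At the end, either all excesses are at most $h-1$ or all are at least $-(h-1)$. Since they sum to zero, the bound follows.

(ii) By (5), each $\psi_u$ is within $h-1$ of the interval $[g_u^-(\pi'),g_u^+(\pi')]$. Moving all arcs into their intervals adds at most $M(h-1)$ to the total excess.

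(iii) The vector $z$ is a sum of at most $K$ chains, so $e(z)\le K$. If $z_u>0$, then $\theta'_u\ge\sigma_u(0)\ge\theta_u$. If $z_u<0$, then $\theta'_u\le\sigma_u(-1)\le\theta_u$. Thus $\pi'-\pi$ never decreases in the direction of the flow $z$.

On a directed cycle of this flow, $\pi'-\pi$ is therefore constant, and $\theta'_u=\theta_u$. For an arc of the cycle, both $0$ and $z_u$ satisfy the kilter condition at $\theta'_u$, and so does every integer between them. We may therefore cancel one unit around the cycle, and repeat until no cycle is left. □

The vector $\tilde z$ is used only in the analysis.

## 5. The algorithm and its complexity

Put
$$\Lambda=13N\ln N,\qquad K_1=\Big\lceil24\Lambda+\min\big\{12\sqrt{\Lambda M},\ 58(\Lambda N)^{2/3}\big\}\Big\rceil,\qquad K_0=\min\{2(M+N),\,K_1\}.$$
Then $K_0\ge N$, and
$$K_0=O\big(\min\{M,\ \sqrt{MN\log N},\ N^{4/3}\log^{2/3}N\}\big).\tag{6}$$

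**Algorithm 1.**

(a) Set $\pi=0$ and compute a pseudoflow $\varphi$ attaining $D(\pi)$.

(b) If $D(\pi)=0$, stop, and apply Property 1 to $\varphi$.

(c) Perform a phase with budget $K_0$. If $D(\pi')\le D(\pi)/2$, *accept* it and set $(\varphi,\pi)\leftarrow(\varphi',\pi')$. In either case return to (b).

We must show that a phase is likely to be accepted. Since $\pi'$ depends on the $r_u$, we shall control the rounding errors simultaneously for all potentials and all cuts.

Fix $\varphi$, $h$ and a budget $K\le2N^2$. Let
$$\eta=\lceil h/M\rceil,\qquad T=\eta M(K+1),$$
so that $M(\eta-1)\le h$ and $T\ge h(K+1)$. Let $\Gamma$ be the set of multiples of $\eta$ in $[-T,T]$.

To any admissible $\pi'$ and any $S\subseteq X$ we associate numbers $x_u\in\Gamma$ for $u\in\omega(S)$, as follows. As before, $d_u^\pm=g_u^\pm(\pi')-\varphi_u$.

- If $u$ enters $S$, then $x_u$ is the largest element of $\Gamma$ that is at most $d_u^-$, or $-T$ if there is none.
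- If $u$ leaves $S$, then $x_u$ is the smallest element of $\Gamma$ that is at least $d_u^+$, or $T$ if there is none.

We call the pair $(S,x)$ a *test*. The set of all tests does not depend on the $r_u$.

**Lemma 2.** *There are at most $N^{12N}$ tests.*

**Proof.** For an integer $y$, we have $y\le d_u^-$ if and only if $s_u(\varphi_u+y-1)<\theta'_u$. Likewise, $y\ge d_u^+$ if and only if $s_u(\varphi_u+y)>\theta'_u$. Given $S$, the vector $x$ is therefore determined by the signs of $H=2M|\Gamma|$ fixed affine functions of $\pi'\in\mathbb R^N$.

Let $f(H,n)$ be the largest number of sign vectors that $H$ affine functions can take on $\mathbb R^n$. A new hyperplane splits each cell that it crosses into three. Hence $f(H,n)\le f(H-1,n)+2f(H-1,n-1)$, and induction gives $f(H,n)\le(2H+1)^n$.

Here $|\Gamma|=2M(K+1)+1\le6N^4$, so $2H+1\le24N^6$. Allowing for the $2^N$ choices of $S$, there are at most $(48N^6)^N\le N^{12N}$ tests. □

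Write $\chi_u=1$ if $u$ enters $S$ and $\chi_u=-1$ if $u$ leaves $S$. For a test $(S,x)$, define
$$Y=\sum_{u\in\omega(S)}\chi_u\Big(\frac{x_u}h-R_u(x_u)\Big),\qquad \nu=\big|\{u\in\omega(S):R_u(x_u)\ne0\}\big|.$$

**Lemma 3.** *Fix $\lambda$ with $0<\lambda\le\frac12$. With probability at least $1-N^{-N}$, every test satisfies*
$$Y\le\lambda\nu+\Lambda/\lambda.\tag{7}$$

**Proof.** Fix a test. Let $Y_u$ be the contribution of arc $u$ to $Y$, and let $\nu_u\in\{0,1\}$ be its contribution to $\nu$. We claim that
$$\mathbb E\exp(\lambda Y_u-\lambda^2\nu_u)\le1.$$

If $|x_u|\ge h$, then $\nu_u=1$. The variable $Y_u$ has mean zero and lies in an interval of length one. The lemma of Hoeffding (1963) gives $\mathbb E\,e^{\lambda Y_u}\le e^{\lambda^2/8}$, which proves the claim in this case.

If $|x_u|<h$, then $\nu_u$ is a Bernoulli variable with mean $\rho=|x_u|/h$, and $\lambda Y_u=\mu(\nu_u-\rho)$ for a fixed $\mu\in\{-\lambda,\lambda\}$. Since $e^{\mu-\mu^2}\le1+\mu$ for $|\mu|\le\frac12$, the expectation equals
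$$e^{-\mu\rho}\big(1+\rho(e^{\mu-\mu^2}-1)\big)\le e^{-\mu\rho}(1+\mu\rho)\le1.$$

By independence, $\mathbb E\exp(\lambda Y-\lambda^2\nu)\le1$. By Markov's inequality, (7) fails with probability at most $e^{-\Lambda}=N^{-13N}$. Summing over the tests with Lemma 2 completes the proof. □

**Lemma 4.** *Consider a phase with budget $K$. If $K\ge2(M+N)$, then $D(\pi')\le D(\pi)/2$. If $K_1\le K\le2N^2$, the same holds with probability at least $1-N^{-N}$.*

**Proof.** The choice of $h$ gives $D(\pi)>K(h-1)$. Property 5(ii) therefore proves the first assertion. It also proves the second when $h=1$.

Let $h\ge2$, so that $D(\pi)>Kh/2$. Put $\lambda=12\Lambda/K$, which is at most $\frac12$, and assume that (7) holds for every test. We shall prove that $D(\pi')\le Kh/4$.

Let $\tilde z$ be given by Property 5(iii). By Lemma 1, we have $|\tilde z_u|\le K$, and $\tilde z$ has at most
$$V=\min\{M,\ 3N\sqrt K\}$$
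nonzero components. Let $S$ attain the maximum in (2) for $\pi'$, and let $(S,x)$ be the test associated with $\pi'$ and $S$. Write $d_u=d_u^-$ for the arcs entering $S$ and $d_u=d_u^+$ for those leaving it.

We claim that every $u\in\omega(S)$ satisfies
$$\chi_ud_u\le\chi_ux_u+(\eta-1),\qquad \chi_uR_u(x_u)\le\chi_u\tilde z_u.\tag{8}$$
Suppose that $u$ enters $S$. Applied to $\tilde z$, inequality (5) gives $d_u<h(K+1)\le T$, and the first inequality in (8) follows. If $x_u\le d_u$, the second follows from (4). Otherwise $x_u=-T$, and $R_u(x_u)\le-(K+1)<\tilde z_u$. The case of a leaving arc is symmetric.

By (8), the quantity
$$t=\sum_{u\in\omega(S)}\chi_u\big(\tilde z_u-R_u(x_u)\big)$$
is a sum of nonnegative integers. An arc with $R_u(x_u)\ne0$ either has $\tilde z_u\neq0$ or contributes at least one to $t$. Hence
$$\nu\le V+t.\tag{9}$$

Using (2), (8), the bound $M(\eta-1)\le h$ and the identity $A\tilde z=Az$, we obtain
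$$\begin{aligned}
D(\pi')&=\sum_{i\in S}(A\varphi)_i+\sum_{u\in\omega(S)}\chi_ud_u\\
&\le\sum_{i\in S}(A\varphi)_i+\sum_{u\in\omega(S)}\chi_ux_u+h\\
&=\sum_{i\in S}(A\psi)_i+h(Y-t)+h.
\end{aligned}$$
By Property 5(i), the sum in the last line is at most $(N-1)h$. Now (7) and (9) give
$$\frac{D(\pi')}h\le N-t+\lambda(V+t)+\frac\Lambda\lambda\le N+\lambda V+\frac\Lambda\lambda .$$

We have $\Lambda/\lambda=K/12$, and $N\le K/12$. The definition of $K_1$ gives either $K^2\ge144\Lambda M$ or $K^{3/2}\ge432\Lambda N$. In both cases $K^2\ge144\Lambda V$, which says that $\lambda V\le K/12$. Thus $D(\pi')\le Kh/4$. □

**Theorem 1.** *Let $G$ be connected and have no loops or parallel arcs. Let the bounds be integers and the costs arbitrary convex functions. With probability one, Algorithm 1 stops, and it then returns an optimal solution of* (P) *or correctly reports infeasibility.*

*Each phase uses one maximum flow computation and at most $K_0$ labellings, where $K_0$ satisfies* (6). *The expected number of phases is $O(L)$, where $L=\log(2+Mc_{\max}/K_0)$. The expected number of operations is*
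$$O\Big(L\,\big(K_0(M+N\log N)+M\log(2c_{\max})\big)\Big).$$

**Proof.** Correctness follows from Property 1.

A pseudoflow in kilter with $\pi=0$ satisfies the bounds, so $D(0)\le Mc_{\max}$. Every accepted phase at least halves the defect. Once $D(\pi)\le K_0$ we have $h=1$, and Property 5(ii) gives $D(\pi')=0$. There are thus $O(L)$ accepted phases. By Lemma 4, each phase is accepted with probability at least $3/4$, whatever has happened before.

The operation count follows from Properties 2, 3 and 5(i). A maximum flow takes $O(NM)$ operations (Orlin, 2013), and this is absorbed because $K_0\ge N$. □

Since $K_0=O(M)$, the total $K_0L$ is always $O(M\log(2c_{\max}))$, which is the classical number of labellings.

**Corollary 1.** *Under the assumptions of Theorem 1, if $c_{\max}$ is bounded by a fixed polynomial in $N$, then* (P) *is solved in $O(N^{10/3}\log^{5/3}N)$ expected operations, independently of the costs.*

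This covers unit capacity flows with real linear costs. It also covers the weighted least squares approximation of a real matrix by a nonnegative integer matrix with given, polynomially bounded, row and column sums.

We now return to Minoux's continuous problem.

**Corollary 2.** *Let the graph and bounds be as in Theorem 1, and assume that a feasible flow exists. Let $\gamma_u(x)=\frac12w_u(x-\bar\varphi_u)^2$ with real $w_u>0$ and real $\bar\varphi_u$, and let $\varphi^*$ be the optimal real flow. For $0<\varepsilon<1$, a feasible flow $\varphi$ with $\|\varphi-\varphi^*\|_\infty\le\varepsilon$ is obtained in an expected $O(\log(Nc_{\max}/\varepsilon))$ phases, each using at most $K_0$ labellings and one maximum flow computation.*

**Proof.** Let $q$ be the largest integer with $2^q\le\varepsilon/M$. Apply Theorem 1 with $2^q$ as the unit of flow, and let $\varphi$ be the result. We use the proximity argument of Hochbaum and Shanthikumar (1990).

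Decompose $\varphi^*-\varphi$ into at most $M$ cycles that agree with it in sign. Suppose that one of them carries at least $2^q$. Add $2^q$ along this cycle to $\varphi$, and subtract the same amount from $\varphi^*$. Both flows remain feasible, and by convexity the sum of their costs does not increase. The first cost cannot decrease, so the second flow is also optimal. This contradicts the uniqueness of $\varphi^*$. Hence $\|\varphi-\varphi^*\|_\infty\le M2^q$. □

The flow produced in this proof is an optimal solution of (PA[$q$]). For integer data, Minoux's final rounding to the exact optimum can therefore be applied unchanged.

## 6. Lower bounds and conclusions

We first show that the factor $M$ is really present in Minoux's algorithm. That algorithm passes from an optimal solution of (PA[$p$]) to one of (PA[$p-1$]) by alternating changes of potentials and changes of flow.

The *kilter number* of an arc is the horizontal distance from $(\varphi_u,\theta_u)$ to its kilter diagram. At the start of the phase it is at most $2^{p-1}$ on every arc, and it never increases (Minoux, 1984, Section 3 and the proof of Property 3(ii)).

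**Theorem 2.** *Let $n\ge1$ and $\ell\ge2$. There is a quadratic cost flow problem with integer data, $N=2n+2$, $M=(n+1)^2$ and $c_{\max}=2n^24^\ell$, with the following property. For every $p$ with $3\le p\le2\ell$, Minoux's algorithm makes at least $n^2/3$ changes of flow in passing from* (PA[$p$]) *to* (PA[$p-1$]). *This holds even if a change of flow may be any circulation that increases no kilter number.*

**Proof.** Take a source, $n$ row nodes, $n$ column nodes and a sink. Put $a=(4^\ell-1)/3$. All arcs have the bounds $\pm c_{\max}$, and their costs are as follows:

- the arcs from the source to the rows, and from the columns to the sink, have cost $\frac12(x-na)^2$;
- the $n^2$ arcs from the rows to the columns have cost $5n^2(x-a)^2$;
- the return arc from the sink to the source has cost $\frac12(x-n^2a)^2$.

For $2\le p\le2\ell$, the number $a_p=(4^\ell-(-2)^p)/3$ is a multiple of $2^p$, and $\delta=a_p-a$ satisfies $|\delta|\le\frac38\,2^p$. Give the three kinds of arcs the flows $na_p$, $a_p$ and $n^2a_p$, and the tensions $n\delta$, $-(n^2+2n)\delta$ and $n^2\delta$, respectively. These tensions derive from potentials.

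On the arcs of the first and third kinds, the tension is the derivative of the cost, so these arcs are in kilter for (PA[$p$]). On a row–column arc, the slopes on the two sides of $a_p$ are $10n^2(\delta\pm2^{p-1})$. They have opposite signs and magnitude at least $\frac{10}8n^22^p$, whereas the tension has magnitude at most $\frac98n^22^p$. The tension thus lies strictly between them. Hence every optimal solution of (PA[$p$]) has flow $a_p$ on the row–column arcs, and flow $n^2a_p$ on the return arc.

Since $|a_p-a_{p-1}|=2^{p-1}$, the flow on the return arc must move by $n^22^{p-1}$ during the phase. At a fixed tension, the flows with kilter number at most $2^{p-1}$ on this arc lie in an interval of length at most $3\cdot2^{p-1}$. Each change of flow moves it by at most this length. □

For $2^\ell\ge n$, the total is $\Omega(M\log c_{\max})$ changes of flow. We next show that the budget in Lemma 4 cannot be reduced by much, and that the random points cannot be replaced by midpoints.

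**Theorem 3.** *There is an absolute constant $\alpha>0$ with the following property. Let $m,K\ge1$, and let $w$ be a positive multiple of $6$. There is a linear cost problem with $N=m(2w+1)+1$ and $M=m(w+1)^2+1$, and a starting pair $(\varphi,\pi)$ with $D(\pi)=3K$, for which a phase with budget $K$ behaves as follows.*

(i) *If $K>w^2/6$, then $D(\pi')\ge\alpha N\sqrt w$ with probability at least $1-e^{-\alpha N}$.*

(ii) *If every $r_u$ is set to $1$, the middle one of its three possible values, then $D(\pi')\ge mw^2/2$.*

**Proof.** Take hubs $v_0,\dots,v_m$, and a return arc from $v_m$ to $v_0$ with both bounds equal to $3K$. Between $v_{k-1}$ and $v_k$ place a *stage* with $w$ rows, $w$ columns and the following arcs.

| Arc | Unit cost | Bounds |
|---|---|---|
| from $v_{k-1}$ to each row | $0$ | $[-6K,6K]$ |
| from row $i$ to each column ($1\le i\le w$) | $i$ | $[0,1]$ |
| from each column to $v_k$ (its *outlet*) | $0$ | $[0,w/2]$ |
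| from $v_{k-1}$ to $v_k$ (the *bypass*) | $w+1$ | $[0,6K]$ |

Start with $\pi=0$, and with $\varphi=0$ except on the return arc, where $\varphi=3K$. Applying (2) to the set consisting of $v_0$ and the rows of the first stage shows that $D(\pi)=3K$. Thus $h=3$, and $z$ is a sum of $K$ chains from $v_0$ to $v_m$.

Since $|z_u|\le K$, the kilter conditions give two facts about $\pi'$. The rows of stage $k$ have the same potential as $v_{k-1}$, and each bypass has tension at most $w+1$. The return arc therefore has tension greater than $-B$, so $z\ge0$ on it. Consequently the net flow of $z$ through each stage is at least $K$.

Fix a column, and let $y$ be the common tension of the arcs entering it. If its outlet had $z>w/6$, the outlet would have tension $B$. Then $y<1$, so all entering arcs would have $z\le0$, contradicting conservation. In case (ii), even $z>0$ on the outlet is impossible. It would give $y\le w+1$, whereas $\sigma_u(0)=B$ on the entering arcs.

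In both cases the columns of a stage carry less than $K$ in total. The bypass is therefore used, and its tension is exactly $w+1$.

If $y<w+1$, the outlet has positive tension and so carries $z=w/6$. An entering arc then has $z\le1$, with equality only if $r_u=0$ and its cost is at most $y$. Hence:

$(*)$ either $y\ge w+1$, or at least $w/6$ entering arcs have $r_u=0$ and cost at most $y$.

Suppose now that $y>w/2+j$ for an integer $j$ with $0\le j\le w/2$. Then $g_u^-(\pi')\ge1$ on at least $w/2+j$ entering arcs, and $g_u^-(\pi')\ge0$ on the others. On the outlet, $g_u^+(\pi')\le w/2$. No arc joins two columns. Taking for $S$ in (2) the set of all such columns shows that $D(\pi')$ is at least $j$ times their number.

In case (ii), $(*)$ gives $y\ge w+1$ for all $mw$ columns, and we take $j=w/2$.

In case (i), take $j=\lfloor\sqrt w\rfloor$. By $(*)$, a column qualifies if fewer than $w/6$ of its $w/2+j$ cheapest entering arcs have $r_u=0$. This number is binomial with parameters $w/2+j$ and $1/3$. The probability of the event is positive for every $w$, and by the central limit theorem it has a positive limit. It is therefore at least an absolute constant. The events are independent for the $mw\ge N/3$ columns, and the Chernoff bound gives (i). □

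Take $w$ of order $\min\{M/N,\sqrt K\}$ in part (i). This shows that a budget $K\ge N$ can fail with overwhelming probability whenever it is below a small constant times $\min\{\sqrt{MN},N^{4/3}\}$. Part (ii) shows that the same phase with midpoints needs $K=\Omega(M)$.

We have made no computational experiments, and the constants in $K_1$ are large. They need not be built into the algorithm. One may try the budgets $N,2N,4N,\dots$, capped at $2(M+N)$, until a phase is accepted. By Lemma 4, this still takes an expected $O(K_0)$ labellings for each halving of the defect.

Theorem 3 concerns one phase of the present method from a prescribed starting point, and is not a lower bound for other methods. We do not know whether some other sequence of approximations needs only $N(\log N)^{O(1)}$ labellings per phase. Nor do we know whether the bound (6) can be obtained deterministically.
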